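# Shot noise and its Lévy-driven limits in total variation: two-sided bounds and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamborrino and Lansky showed that nonnegative shot noise with frequent small jumps converges weakly to a Lévy-driven Ornstein–Uhlenbeck (OU) process. We bound, from above and below, the total variation distance between the marginals of any two real Lévy-driven OU processes with the same decay rate and starting point. The two bounds have the same form but different constants, including the one in the exponent. The constants are absolute after one relaxation time. If the limiting noise is not a compound Poisson process with drift, weak convergence turns out to be equivalent to convergence in total variation of all finite-dimensional laws. It then also implies convergence in total variation of the firing times on bounded intervals. For the gamma, inverse Gaussian and beta jumps of Tamborrino and Lansky, arriving at rate $\lambda$, the error is asymptotic to $c(t)/\lambda$, and we identify $c(t)>0$. We also find the exact order of the Gaussian approximation error, after one relaxation time, for all nonnegative square-integrable jumps.

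## 1 Introduction

Shot noise is a standard description of the membrane voltage, the synaptic current or the conductance of a neuron. Inputs with independent amplitudes $J_k$, distributed as $J$, arrive at the times $s_k$ of an independent Poisson process of rate $\lambda$. Each input decays at rate $\alpha>0$, so that
$$X(t)=x_0e^{-\alpha t}+\sum_{s_k\le t}J_ke^{-\alpha(t-s_k)}.\tag{1}$$
The main theorem of Tamborrino and Lansky [16, Theorem 1] concerns nonnegative jumps with laws $F_{J_n}$ and rates $\lambda_n\to\infty$. It assumes that, for an infinite Lévy measure $\nu$,
$$\lambda_n\int f\,dF_{J_n}\to\int f\,d\nu\tag{2}$$
whenever $f$ is bounded, continuous, differentiable at $0$ and vanishes there. It concludes that $X_n$ converges weakly to the OU process $Y$ driven by the driftless subordinator with Lévy measure $\nu$.

The accuracy of this approximation is assessed in [16] by simulating the integrated absolute error between the densities. This is a total variation distance, which weak convergence does not in general control. The same gap arises for firing times, whose weak convergence in Stein's model is treated in [17].

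Necessary and sufficient conditions for weak convergence are classical [8, Chapter VII]. In total variation, the closest results that we know are the following.

- Kulik [9] and Breton [5] prove convergence, without rates, for functionals of a fixed Poisson measure. For stationary laws, convergence can also be deduced from unimodality [18].
- Liese [11] bounds the distance between infinitely divisible laws through the Hellinger distance of their Lévy measures. That distance is infinite when one measure is finite and the other is not.
- Mariucci and Reiß [13] give upper bounds when both laws have a Gaussian component, which shot noise lacks.
- Deng, Li, Schilling and Xu [6] obtain the exact order for one family, namely stationary stable OU laws approaching the Gaussian one.

In weaker metrics, see [1, 7] for compound Poisson approximation, [10] for the normal approximation of shot noise, and [2] for sharp worst-case Wasserstein bounds.

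Our goal is an estimate that applies to every pair of driving noises and bounds the error from both sides. This is Theorem 1. At finite times it needs no densities, moments or Gaussian component, and in stationarity it covers all pairs of self-decomposable laws on the line. Theorem 2 deduces a stronger conclusion than that of [16, Theorem 1] from a weaker hypothesis, which is also necessary. Theorems 3 and 4 determine the errors of the Lévy-driven and Gaussian approximations. All proofs are collected in Section 6.

The smoothing effect of random jump times is known from [5, 9, 14]. Berger [3] estimates moduli of continuity by minorising the Lévy measure and using unimodality, as we do in one step. We combine these ideas with two classical devices, the submultiplicativity of quotient norms in a convolution algebra and a Littlewood–Paley decomposition. The frequency bands are adapted to the law under study.

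## 2 Shot noise and Lévy-driven OU processes

Let $L$ be a real Lévy process with triplet $(b,\sigma^2,\nu)$, exponent $\psi$ given by $\mathbb E e^{iuL(1)}=e^{\psi(u)}$, and generator
$$\mathcal Af(y)=bf'(y)+\tfrac12\sigma^2f''(y)+\int\big[f(y+x)-f(y)-x1_{\{|x|\le1\}}f'(y)\big]\nu(dx).$$
We call $L$ *active* if $\sigma>0$ or $\nu(\mathbb R)=\infty$, that is, if $L$ is not a compound Poisson process with drift.

Let $Y$ solve $dY=-\alpha Y\,dt+dL$ with $Y(0)=x_0$. The law $P_t$ of $Y(t)-x_0e^{-\alpha t}$ is infinitely divisible, with exponent $\int_0^t\psi(ue^{-\alpha s})\,ds$ [15, Section 17]. Its Gaussian variance $\Sigma_t^2$ and Lévy measure $\Pi_t$ are given by
$$\Sigma_t^2=\sigma^2\int_0^te^{-2\alpha s}ds,\qquad \int f\,d\Pi_t=\int_0^t\!\!\int f(e^{-\alpha s}x)\,\nu(dx)\,ds.$$
The generator of an infinitely divisible law is that of the Lévy process having this law at time one. For $P_t$ it is the translation invariant operator with
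$$G_tf(0)=\int_0^t\mathcal A[f(e^{-\alpha s}\,\cdot)](0)\,ds.\tag{3}$$
We allow $t=\infty$ whenever the Lévy measures involved satisfy
$$\int_{|x|>1}\log|x|\,\nu(dx)<\infty.\tag{4}$$
Then $Y(\infty)$ denotes a variable with the stationary law $P_\infty$. These laws are exactly the self-decomposable ones [15, Theorem 17.5].

Let $X$ be the OU process with the same $\alpha$ and $x_0$, driven by a second Lévy process $\widetilde L$. Its associated objects carry a tilde. The shot noise (1) corresponds to a compound Poisson $\widetilde L$.

We write $\|Q\|$ for the total variation norm of a signed measure, and $d(\xi,\eta)$ for the norm of the difference of the laws of $\xi$ and $\eta$. For laws with densities, $d$ is the $L^1$ distance between them.

Two functions of a frequency $u\ge0$ enter the results. The first measures the amount of noise at scale $1/u$:
$$H_t(u)=\Sigma_t^2u^2+\int(1\wedge u^2x^2)\,\Pi_t(dx)=\int_0^th(ue^{-\alpha s})\,ds,\qquad h(u)=\sigma^2u^2+\int(1\wedge u^2x^2)\,\nu(dx).\tag{5}$$
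It is continuous and nondecreasing, with $H_t(0)=0$ and $H_t(2u)\le4H_t(u)$. If $L$ is active, then $h(u)$ and $H_t(u)$ tend to infinity with $u$.

For the second, let $B_u$ be the Banach space, under the supremum norm, of bounded continuous complex functions whose Fourier transform is supported in $[-u,u]$. Bernstein's inequality [4, Chapter 11] gives $\|f^{(j)}\|_\infty\le u^j\|f\|_\infty$ on $B_u$. Writing $\|\cdot\|_u$ for the operator norm on $B_u$, we define the *discrepancy*
$$D_t(u)=\|\widetilde G_t-G_t\|_u=\sup\big\{|(\widetilde G_t-G_t)f(0)|:\ f\in B_u,\ \|f\|_\infty\le1\big\}.$$
This is a seminorm of the difference of the two triplets. By (3),
$$D_t(u)\le\int_0^t\|\widetilde{\mathcal A}-\mathcal A\|_{ue^{-\alpha s}}\,ds.\tag{6}$$

## 3 Lévy-driven OU processes as limits in total variation

### 3.1 A two-sided bound

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $L$ and $\widetilde L$ be any real Lévy processes and let $t\in(0,\infty]$, with (4) assumed for both if $t=\infty$. Put $a=\min(1,\alpha t)$. Then*
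$$\frac14\sup_{u>0}\,\big(1\wedge D_t(u)\big)e^{-2H_t(u)}\ \le\ d\big(X(t),Y(t)\big)\ \le\ \frac C{a^2}\sup_{u>0}\,\big(1\wedge D_t(u)\big)e^{-ca^2H_t(u)}.$$

*Proof.* See Section 6.1.

The weight $H_t$ depends on $L$ alone. In particular, the shot noise may have lattice or constant jumps. Some degeneration of the upper bound as $\alpha t\to0$ is unavoidable: for $\alpha=0$, normalised Poisson laws converge weakly to a Gaussian law and remain at distance $2$ from it.

**Remark 1.** For $0=t_0<t_1<\dots<t_m$, the vector $(Y(t_i))_{i=1}^m$ is an invertible affine image of independent variables with laws $P_{t_i-t_{i-1}}$, and the same map serves for $X$. Hence
$$\max_id_i\le d\big((X(t_i))_i,(Y(t_i))_i\big)\le\sum_id_i,\qquad d_i=\|\widetilde P_{t_i-t_{i-1}}-P_{t_i-t_{i-1}}\|.\tag{7}$$
Thus Theorem 1 also bounds the distance between finite-dimensional laws from both sides.

**Remark 2.** In the setting of (2),
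$$(\widetilde{\mathcal A}-\mathcal A)f(0)=\int_0^\infty f'(x)\big[\lambda\mathbb P(J>x)-\nu(x,\infty)\big]dx.$$
So $D_t(u)\le u\delta/\alpha$, where $\delta$ is the $L^1$ distance between the two tail functions. For an inverse Gaussian limit, $H_t(u)$ grows like $\sqrt u$. Theorem 1 then gives an error $O(\delta)$, whatever the law of $J\ge0$.

### 3.2 Convergence of the processes and of their firing times

Let $X_n$ be driven by real Lévy processes $L_n$. For a threshold $S>x_0$, the firing times are
$$\tau_n=\inf\{t:X_n(t)>S\},\qquad\tau=\inf\{t:Y(t)>S\}.$$

**Theorem 2.** *Let $L$ be active. The following are equivalent.*

*(a) $L_n(1)$ converges weakly to $L(1)$.*

*(b) $X_n$ converges weakly to $Y$ in the Skorokhod space.*

*(c) All finite-dimensional laws of $X_n$ converge to those of $Y$ in total variation.*

*If they hold, then for all $0<t_0<t_1<\infty$ and $S>x_0$,*
$$\sup_{t_0\le t\le t_1}d\big(X_n(t),Y(t)\big)\to0,\qquad d(\tau_n\wedge t_1,\tau\wedge t_1)\to0.$$
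*If also $\tau<\infty$ almost surely, then $d(\tau_n,\tau)\to0$.*

*Proof.* See Section 6.2.

The equivalence of (a) and (b) is classical. Condition (2), applied to $f(x)=e^{iux}-1$, gives (a). Theorem 2 therefore applies under the hypotheses of [16, Theorem 1], with nothing added. It also covers jumps of both signs and the diffusion limit of Stein's model.

Activity cannot be dropped. Suppose that $L$ is not active, and let $L_n(t)=L(t)+n^{-2}N(nt)$ with $N$ an independent standard Poisson process. Then (a) holds. However, $Y(t)$ has an atom, and the mass that $X_n(t)$ gives to it tends to zero.

## 4 Errors of the Lévy-driven and Gaussian approximations

### 4.1 The Lévy-driven approximation

The gamma and inverse Gaussian jumps in [16, Table 1] both have the law of $L(1/\lambda)$. We treat this choice for a general $L$, together with the beta jumps of the same table. Let $P_{\lambda,t}$ be the law of $X(t)-x_0e^{-\alpha t}$ for the shot noise (1) of rate $\lambda$.

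**Theorem 3.** *Let $L$ be active and satisfy (4), and let $J$ have the law of $L(1/\lambda)$. Assume one of the following.*

*(i) $t_0=\infty$.*

*(ii) $t_0>0$ and $h(u)/\log u\to\infty$ as $u\to\infty$, as for the inverse Gaussian process.*

*(iii) $t_0>0$ and $L$ is a gamma process.*

*Then there are nonzero functions $\rho_t\in L^1(\mathbb R)$ such that*
$$\sup_{t_0\le t\le\infty}\big\|\lambda(P_{\lambda,t}-P_t)-\rho_t\big\|\to0\quad(\lambda\to\infty),\qquad\widehat\rho_t(u)=\widehat P_t(u)\int_0^t\chi(ue^{-\alpha s})\,ds,\tag{8}$$
*where $\chi=\psi^2/2$. In particular, $\lambda\,d(X(t),Y(t))\to\|\rho_t\|_1\in(0,\infty)$ for $t\ge t_0$.*

*The same conclusions hold for every $t_0>0$ if $J\sim\mathrm{Beta}(\mu\beta/\lambda,\beta)$ with $\mu,\beta>0$, and $L$ is the driftless subordinator with $\nu(dx)=\mu\beta x^{-1}(1-x)^{\beta-1}dx$ on $(0,1)$. In this case*
$$\chi(u)=\int(e^{iux}-1)w(x)\,\nu(dx),\qquad w(x)=\mu\beta\Big(\log x+\frac{\Gamma'(\beta)}{\Gamma(\beta)}-\Gamma'(1)\Big).$$

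*Proof.* See Section 6.3.

Thus the stationary error is of exact order $1/\lambda$ for every active noise satisfying (4). At finite times, some further assumption is needed.

**Proposition 1.** *Fix $t\in(0,\infty)$ and a positive function $\varepsilon(\lambda)\to0$. There is an active driftless subordinator $L$ with bounded jumps such that, when $J$ has the law of $L(1/\lambda)$,*
$$\limsup_{\lambda\to\infty}\|P_{\lambda,t}-P_t\|/\varepsilon(\lambda)=\infty.$$

*Proof.* See Section 6.4.

### 4.2 The Gaussian approximation

The next result makes quantitative the absence of a Gaussian limit shown in [16, Theorem 2].

**Theorem 4.** *Let $X$ be the shot noise (1), with $J\ge0$ and $0<\mathbb EJ^2<\infty$. Put $\mu=\lambda\mathbb EJ$ and $\sigma^2=\lambda\mathbb EJ^2$, and let $Y$ be driven by a Brownian motion with drift $\mu$ and variance $\sigma^2$. There are absolute constants $c,C>0$ such that, for all $t\in[1/\alpha,\infty]$,*
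$$c\Lambda\le d\big(X(t),Y(t)\big)\le C\Lambda,\qquad\Lambda=\frac{\mathbb E\big[J^2\min(1,\sqrt\alpha J/\sigma)\big]}{\mathbb EJ^2}.$$
*Moreover, $\Lambda\ge\big(1+\mu/(\sigma\sqrt\alpha)\big)^{-1}$.*

*Proof.* See Section 6.5.

## 5 Discussion

Theorems 3 and 4 explain the contrast seen in the simulations of [16]. For gamma, inverse Gaussian and beta inputs, the error of the Lévy-driven model decays like $1/\lambda$. For fixed $\mu$ and $\sigma$ and for $t\ge1/\alpha$, the Gaussian error stays bounded away from zero, whichever nonnegative jumps are used. Theorem 2 shows that, for active limits that fire almost surely, probabilities of events defined by an interspike interval converge uniformly over all such events.

The results have some limits. The exponents in the two bounds of Theorem 1 differ, so the bounds need not have the same order for every sequence. We give no rate for the firing times. Finally, Theorem 2(c) does not extend to whole paths, since the path law of a shot noise is singular to that of an OU process with active noise.

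## 6 Proofs

For a finite signed measure or an integrable function $Q$, put $T_Qf(y)=\int f(y+x)\,Q(dx)$. This operator preserves $B_u$, and $\|T_Q\|_u\le\|Q\|$. By Bernstein's inequality, the generator $G$ of an infinitely divisible law $P$ is bounded on $B_u$, so $T_P=e^G$ there. All these operators commute.

Fix a real even Schwartz function $k$ with $\widehat k=1$ on $[-\frac12,\frac12]$ and $\widehat k=0$ outside $[-1,1]$. Put $k_u(x)=uk(ux)$, so that $k_0=0$. In Sections 6.1 and 6.5, $c$ and $C$ are absolute constants that may change from line to line.

### 6.1 Proof of Theorem 1

The first lemma holds for all infinitely divisible laws. Its part (iii) is the lower bound of the theorem.

**Lemma 1.** *Let $P,\widetilde P$ be infinitely divisible, with generators $G,\widetilde G$ and with $H,\widetilde H$ defined from their triplets by the first formula in (5). Put $\Delta=\widetilde G-G$, $D(u)=\|\Delta\|_u$ and $R=\widetilde P-P$. Then:*

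*(i) $D$ is continuous and nondecreasing on $[0,\infty)$, and $D(0)=0$;*

*(ii) $\widetilde H(u)\ge H(u)/14-D(u)/2$;*

*(iii) $1\wedge D(u)\le4e^{2H(u)}\|T_R\|_u\le4e^{2H(u)}\|R\|$.*

*Proof.* (i) The spaces $B_u$ increase with $u$, and $D(u)$ is the supremum of $|\Delta[f(u\,\cdot)](0)|$ over the unit ball of $B_1$. For such $f$, consider
$$f(ux)-f(0)-ux1_{\{|x|\le1\}}f'(0).$$
Between two values $u,v\in[0,U]$ this changes by at most $U|u-v|x^2$ if $|x|\le1$, and by at most $2\wedge(|u-v||x|)$ otherwise. Hence the functions $u\mapsto\Delta[f(u\,\cdot)](0)$ are equicontinuous on $[0,U]$. They vanish at $0$.

(ii) The function $f(x)=\sin(ux)/(ux)$ lies in the unit ball of $B_u$. We have $f'(0)=0$, $f''(0)=-u^2/3$ and
$$\tfrac17(1\wedge y^2)\le1-\frac{\sin y}y\le2(1\wedge y^2).$$
Therefore $H(u)/7\le-Gf(0)\le-\widetilde Gf(0)+D(u)\le2\widetilde H(u)+D(u)$.

(iii) Truncating the jumps at $1/u$ instead of $1$, write $G=m\frac d{dy}+G^0$, where $m$ is real and $G^0$ has no drift term. Taylor's formula and Bernstein's inequality give $\|G^0\|_u\le2H(u)$. The operator $e^{-m\,d/dy}$ is a translation, so $\|e^{-G}\|_u\le e^{2H(u)}$.

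If $D=D(u)\le1$, the exponential series gives
$$\|e^\Delta-I\|_u\ge D-(e^D-1-D)\ge(3-e)D\ge D/4.$$
Since $e^\Delta-I=e^{-G}T_R$, the claim follows in this case. If $D(u)>1$, use (i) to find $v<u$ with $D(v)=1$. Apply the claim at $v$ and note that its right-hand side is nondecreasing in the frequency. ∎

The second lemma is the only place in this proof where the OU structure is used.

**Lemma 2.** *There is an absolute $c_0\in(0,1]$ such that, for every $L$, every admissible $t\in(0,\infty]$ and every $u\ge0$,*
$$\|P_t-k_u*P_t\|\le C\exp\big(-c_0a^2H_t(u)\big),\qquad a=\min(1,\alpha t).$$

*Proof.* Let $u>0$. For a finite measure $Q$, put
$$E_u(Q)=\inf\big\{\|Q-g\|:\ g\in L^1,\ \widehat g=0\text{ outside }[-u,u]\big\}\le\|Q\|.$$
Expanding $(Q-g)*(Q'-g')$, and using $k_{2u}*g=g$, we obtain
$$E_u(Q*Q')\le E_u(Q)E_u(Q'),\qquad\|Q-k_{2u}*Q\|\le(1+\|k\|_1)E_u(Q).\tag{9}$$

*Step 1: a crude bound.* Suppose that $\alpha t=a\le1$ and $H:=H_t(u)>0$. If $s$ is uniform on $[0,t]$, then $e^{-\alpha s}$ has density $1/(az)$ for $z\in[e^{-a},1]$. This density is at least $1/a$ on $[1-a/2,1]$. So, for $V$ uniform on the latter interval and $f\ge0$,
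$$\int f\,d\Pi_t\ge\frac t2\int\mathbb Ef(xV)\,\nu(dx).$$
Consequently $P_t$ has as a convolution factor the law $Q$ of
$$\Sigma_tZ+\sum_jx_jV_j.$$
Here $Z$ is standard normal, the $V_j$ are copies of $V$, and $(x_j)$ is a Poisson process with intensity $\frac t2\nu$ restricted to $\{|x|>\epsilon\}$. All of these are independent.

Put $W=\Sigma_t^2u^2+\sum_j(1\wedge u^2x_j^2)$. As $\epsilon\to0$, the limit of $\mathbb EW$ is at least $H/2$. Fix $\epsilon$ such that $\mathbb EW\ge H/3$. Since $\operatorname{Var}W\le\mathbb EW$, Chebyshev's inequality gives
$$\mathbb P(W<H/6)\le12/H.$$

Condition on a configuration $(x_j)$ with $W\ge H/6$. The conditional law is a convolution of Gaussian and uniform laws, so it has a log-concave density $p$. Its variance $v^2=\Sigma_t^2+\frac{a^2}{48}\sum_jx_j^2$ satisfies
$$u^2v^2\ge a^2W/48\ge a^2H/288.$$
A log-concave density with variance $v^2$ is bounded by $1/v$ [12, Lemma 5.5]. It is unimodal, so $\|p-p(\cdot-y)\|_1\le2|y|/v$. Hence
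$$\|p-k_u*p\|_1\le\frac2{uv}\int|yk(y)|\,dy\le\frac C{a\sqrt H}.$$
Averaging over all configurations and using (9), we find
$$E_u(P_t)\le E_u(Q)\le\|Q-k_u*Q\|\le\frac CH+\frac C{a\sqrt H}.$$
So there is an absolute $K$ such that $a^2H_t(u)\ge K$ implies $E_u(P_t)\le1/2$.

*Step 2: an exponential bound.* Still assuming $\alpha t\le1$, let $m=\lfloor a^2H_t(u)/K\rfloor$. If $m\ge1$, then $P_t$ is the $m$th convolution power of the OU law driven by $L(\cdot/m)$. That law has the function $H_t/m$ in place of $H_t$, so Step 1 applies to it. By (9),
$$E_u(P_t)\le2^{-m}\le2\cdot2^{-a^2H_t(u)/K}.$$
This is trivially true for $m=0$.

*Step 3: large times.* If $1<\alpha t<\infty$, put $N=\lceil\alpha t\rceil$ and $\ell=t/N$, so that $\alpha\ell\in(\frac12,1]$. Then $P_t$ is the OU law at time $\ell$ for the driving exponent $\sum_{j=0}^{N-1}\psi(ue^{-\alpha j\ell})$. The function $H_t$ is determined by the law $P_t$, so Step 2 gives
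$$E_u(P_t)\le2\cdot2^{-H_t(u)/(4K)}.$$
This extends to $t=\infty$, because each $P_t$ is a convolution factor of $P_\infty$ and $H_t\uparrow H_\infty$.

The lemma now follows from the second inequality in (9) and $H_t(u/2)\ge H_t(u)/4$. ∎

The upper bound of Theorem 1 is the case $u_0=0$ of the third lemma.

**Lemma 3.** *Let $\gamma=c_0a^2/28$ and $R=\widetilde P_t-P_t$. If $u_0\ge0$ and $D_t(u_0)<1$, then*
$$\|R-k_{u_0}*R\|\le\frac C\gamma M,\qquad M=\sup_{u>u_0}\big(1\wedge D_t(u)\big)e^{-\gamma H_t(u)}.$$

*Proof.* We drop the index $t$ and write $\Delta=\widetilde G-G$. For $\theta\in[0,1]$, let $P^\theta$ be the OU law with driving exponent $(1-\theta)\psi+\theta\widetilde\psi$. Its generator is $G+\theta\Delta$. Lemma 2 for $P^\theta$ and Lemma 1(ii) for the pair $P,P^\theta$ give
$$\|P^\theta-k_u*P^\theta\|\le Ce^{-2\gamma H(u)}\qquad\text{whenever }D(u)\le1.\tag{10}$$

Let $g\in L^1$ with $\widehat g=0$ outside $[-u,u]$. For bounded measurable $f$ we have $T_gf\in B_u$, and so
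$$T_{g*R}f=(e^{G+\Delta}-e^G)T_gf=\int_0^1\Delta\,T_{g*P^\theta}f\,d\theta.$$
It follows that
$$\|g*R\|\le D(u)\sup_\theta\|g*P^\theta\|.\tag{11}$$

Take $U>u_0$ with $D(U)\le1$. By continuity of $H$, there are $u_0<u_1<\dots<u_m=U$ with $H(u_j)=H(u_0)+j$ for $j<m$ and $H(u_m)\le H(u_0)+m$. Apply (11) to $g_j=k_{u_j}-k_{u_{j-1}}$ and use (10):
$$\|g_j*R\|\le CD(u_j)e^{-2\gamma H(u_{j-1})}\le CMe^{\gamma H(u_j)-2\gamma H(u_{j-1})}\le CMe^{-\gamma(j-1)}.$$
Summing over $j$ yields
$$\|k_U*R-k_{u_0}*R\|\le CM/\gamma.$$

If $D<1$ everywhere, let $U\to\infty$. Then $k_U*R\to R$ weakly, and lower semicontinuity of the norm finishes the proof. Otherwise, Lemma 1(i) lets us choose $U>u_0$ with $D(U)=1$. Then (10) at $\theta=0$ and $\theta=1$ gives
$$\|R-k_U*R\|\le Ce^{-2\gamma H(U)}\le CM.\qquad∎$$

### 6.2 Proof of Theorem 2

Quantities associated with $L_n$ carry the index $n$.

*(a) is equivalent to (b).* Condition (a) is equivalent to weak convergence of $L_n$ to $L$ in the Skorokhod space [8, Corollary VII.3.6]. The path maps
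$$Y(t)=x_0e^{-\alpha t}+L(t)-\alpha\int_0^te^{-\alpha(t-s)}L(s)\,ds,\qquad L(t)=Y(t)-x_0+\alpha\int_0^tY(s)\,ds$$
are both continuous, so the continuous mapping theorem applies in both directions.

*(a) implies (c).* The unit ball of $B_u$ is uniformly bounded and uniformly Lipschitz, so weak convergence of laws is uniform over it. Lemma 1(iii), applied to the laws of $L(1)$ and $L_n(1)$, therefore gives $\|\mathcal A_n-\mathcal A\|_u\to0$ for every $u$.

By Theorem 1 and (6), there are $C',\gamma>0$, depending only on $\alpha t_0$, such that for all $U>0$,
$$\sup_{t_0\le t\le t_1}d\big(X_n(t),Y(t)\big)\le C'\Big(t_1\|\mathcal A_n-\mathcal A\|_U+e^{-\gamma H_{t_0}(U)}\Big).$$
Let $n\to\infty$ and then $U\to\infty$. Since $L$ is active, this proves the uniform convergence in the theorem. Then (7) gives (c).

*(c) implies (a).* The lower bound of Theorem 1 gives $D_{n,t}(u)\to0$ for all finite $t$ and all $u$. Testing on exponentials, we get
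$$\int_0^t\psi_n(ue^{-\alpha s})\,ds\to\int_0^t\psi(ue^{-\alpha s})\,ds.\tag{12}$$
Lemma 1(ii), with the two laws exchanged, gives
$$\limsup_nh_n(ue^{-\alpha})\le\limsup_nH_{n,1}(u)\le14H_1(u).$$
Hence $h_n(1)$ is bounded, and $\limsup_n\nu_n(|x|>r)\to0$ as $r\to\infty$. So the variables $L_n(1)-b_n$ are tight.

Along any subsequence on which they converge weakly, their exponents converge locally uniformly, and (12) forces $b_n$ to converge. Thus $\psi_n$ converges locally uniformly along this subsequence. Its continuous limit has the same integrals (12) as $\psi$ for every $t$. Differentiating at $t=0$ shows that the limit is $\psi$, which proves (a).

*Firing times.* By Lemma 2 and activity, $Y(s)$ has a density for each $s>0$. Let $Y^*(q)=\sup_{s\le q}Y(s)$ and $0<\delta<q$. Given the increments of $L$ after time $\delta$, the supremum of $Y$ over $[\delta,q]$ is a strictly increasing function of $Y(\delta)$. It therefore has no atoms, and
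$$\mathbb P(Y^*(q)=S)\le\mathbb P(Y^*(\delta)\ge S)\to0\qquad(\delta\to0).$$
We have $\{Y^*(q)>S\}\subset\{\tau\le q\}\subset\{Y^*(q)\ge S\}$, and likewise for $X_n$. As $Y$ is almost surely continuous at $q$, (b) gives
$$\mathbb P(\tau_n\le q)\to\mathbb P(\tau\le q)\qquad\text{for every }q.\tag{13}$$

Next we show that small shifts change the law of $\tau_n$ very little. Let $0\le r\le\eta\le\delta$ and $\tau_n^s=\inf\{q\ge s:X_n(q)>S\}$. The laws of $\tau_n^{\delta+r}-r$ and $\tau_n^\delta$ are the images of those of $X_n(\delta+r)$ and $X_n(\delta)$ under the same Markov kernel. Also, $\tau_n^{\delta+r}=\tau_n^\delta=\tau_n$ on $\{\tau_n>2\delta\}$. Therefore
$$d(\tau_n-r,\tau_n)\le d\big(X_n(\delta+r),X_n(\delta)\big)+4\mathbb P(\tau_n\le2\delta),$$
and the same holds for $\tau$ and $Y$.

Let $V$ be uniform on $[0,\eta]$ and independent of the processes. By (13) and the uniform convergence on $[\delta,2\delta]$, both $\limsup_nd(\tau_n-V,\tau_n)$ and $d(\tau-V,\tau)$ are at most
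$$e(\delta,\eta)=\sup_{r\le\eta}d\big(Y(\delta+r),Y(\delta)\big)+4\mathbb P(\tau\le2\delta).$$
On $\mathbb R$, the variable $\tau_n-V$ has density $q\mapsto\eta^{-1}\mathbb P(q<\tau_n\le q+\eta)$. By (13), these densities converge boundedly to that of $\tau-V$. Taking the supremum over Borel sets $A\subset[0,t_1)$, we conclude that
$$\limsup_n\,\sup_A|\mathbb P(\tau_n\in A)-\mathbb P(\tau\in A)|\le2e(\delta,\eta).$$

Now $Y(\delta+r)$ is the sum of $e^{-\alpha r}Y(\delta)$ and an independent variable tending to $0$ in probability as $r\to0$. Translations and dilations act continuously on $L^1$, so the first term of $e(\delta,\eta)$ vanishes as $\eta\to0$. The second vanishes as $\delta\to0$, because $\tau>0$. This proves $d(\tau_n\wedge t_1,\tau\wedge t_1)\to0$. If $\tau$ is almost surely finite, use (13) and let $t_1\to\infty$. ∎

### 6.3 Proof of Theorem 3

Let $\mathcal A_\lambda$ and $\psi_\lambda$, for $\lambda\ge1$, be the generator and exponent of the compound Poisson input. Its Lévy measure satisfies (4). For jumps distributed as $L(1/\lambda)$ this follows from [15, Theorem 25.3]. Constants in this section may depend on $L$, $\alpha$ and $t_0$.

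*Step 1: the generators.* We verify two properties in each case.

- **(A)** As $\lambda\to\infty$, the operators $\lambda(\mathcal A_\lambda-\mathcal A)$ converge in every norm $\|\cdot\|_u$. Moreover $\lambda(\psi_\lambda-\psi)\to\chi\not\equiv0$.
- **(B)** We have $\lambda\|\mathcal A_\lambda-\mathcal A\|_u\le q(u)$, where $q$ is nondecreasing, $\int_0^1q(u)\,du/u<\infty$, and $\log(1+q(u))=o(H_{t_0}(u))$ as $u\to\infty$.

If $J$ has the law of $L(1/\lambda)$, then $\mathcal A_\lambda=\lambda(e^{\mathcal A/\lambda}-I)$. Hence
$$\lambda(\mathcal A_\lambda-\mathcal A)=\mathcal A^2\int_0^1(1-\theta)e^{\theta\mathcal A/\lambda}\,d\theta\to\tfrac12\mathcal A^2,$$
which is (A). The exponentials are contractions, so we may take $q(u)=\|\mathcal A\|_u^2/2$. The bound
$$\|\mathcal A\|_u\le C(u+u^2)+\int_{|x|>1}(2\wedge u|x|)\,\nu(dx)$$
and (4) give the integrability required in (B). They also give $\log(1+q(u))=O(\log u)$. The growth condition in (B) is checked as follows.

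- In case (i), $H_\infty(u)=\alpha^{-1}\int_0^uh(v)\,dv/v$ and $h\to\infty$, so $H_\infty(u)/\log u\to\infty$.
- In case (ii), use $H_{t_0}(u)\ge t_0e^{-2\alpha t_0}h(u)$ for finite $t_0$.
- In case (iii), $\|\mathcal A\|_u\le\int(2\wedge ux)\,\nu(dx)=O(\log u)$, whereas $H_{t_0}(u)\ge c\log u$ for large $u$.

For beta jumps, put $\epsilon=\mu\beta/\lambda$. The density of $\lambda F_J$ with respect to $\nu$ is
$$r_\lambda(x)=\frac{x^\epsilon\,\Gamma(\beta+\epsilon)}{\Gamma(\beta)\Gamma(1+\epsilon)}.$$
We have $\lambda(r_\lambda-1)\to w$ pointwise and $\lambda|r_\lambda(x)-1|\le C(1+|\log x|)$. On the unit ball of $B_u$, $|f(x)-f(0)|\le2\wedge ux$. Dominated convergence therefore gives the convergence in (A), and we may take
$$q(u)=C\int(2\wedge ux)(1+|\log x|)\,\nu(dx).$$
This is $O(u)$ at $0$ and $O(\log^2u)$ at infinity, while $H_{t_0}(u)\ge c\log u$ for large $u$. So (B) holds. Finally $\chi\not\equiv0$, since $-i\chi'$ is the Fourier transform of the nonzero finite measure $xw(x)\nu(dx)$.

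*Step 2: low frequencies.* Write $R_{\lambda,t}=P_{\lambda,t}-P_t$, and let $\Delta_{\lambda,t}$ be the difference of the corresponding generators. By (3), (A), (B) and dominated convergence on $s\in[0,\infty)$, the operators $\lambda\Delta_{\lambda,t}$ are bounded and converge in each norm $\|\cdot\|_U$, uniformly in $t\le\infty$. Since $\|e^{G_t}\|_U\le1$, the same is true of
$$\lambda T_{R_{\lambda,t}}=\lambda(e^{\Delta_{\lambda,t}}-I)e^{G_t}.$$
Every finite signed measure $Q$ satisfies $\|k_U*Q\|\le\|k\|_1\|T_Q\|_U$. Hence, for each $U$, the functions $\lambda k_U*R_{\lambda,t}$ converge in $L^1$, uniformly in $t$.

*Step 3: high frequencies.* By (5), the set of $s\le t$ with $ue^{-\alpha s}\ge1$ has measure at most $H_t(u)/h(1)$. So (6) gives
$$\lambda D_t(u)\le\frac1\alpha\int_0^1q(v)\frac{dv}v+\frac{q(u)H_t(u)}{h(1)}.$$
For fixed $U$ and large $\lambda$, Step 2 gives $\sup_tD_t(U)<1$. Lemma 3 then yields, with $\gamma=c_0\min(1,\alpha t_0)^2/28$,
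$$\sup_{t\ge t_0}\lambda\|R_{\lambda,t}-k_U*R_{\lambda,t}\|\le C\sup_{u>U}\,(1+q(u))e^{-\gamma H_{t_0}(u)/2}.$$
By (B), the right-hand side tends to $0$ as $U\to\infty$.

*Step 4: the limit.* Steps 2 and 3 show that $\lambda R_{\lambda,t}$ is Cauchy in total variation, uniformly in $t\ge t_0$. Its limit $\rho_t$ is the norm limit of $k_U*\rho_t$, so it is an integrable function. Passing to the limit in the Fourier transforms gives the formula in (8).

Suppose that $\rho_t=0$. Since $\widehat P_t$ has no zeros, $\int_{ue^{-\alpha t}}^u\chi(v)\,dv/v=0$ for all $u\ne0$. Differentiation gives $\chi(u)=\chi(ue^{-\alpha t})$, where $e^{-\infty}=0$. As $\chi$ is continuous and $\chi(0)=0$, iteration gives $\chi\equiv0$. This contradicts (A). ∎

### 6.4 Proof of Proposition 1

We take $\nu=\sum_jm_j\delta_{x_j}$ and write $M_j=\sum_{i<j}m_i$. Choose successively $\lambda_j\ge j$ and $m_j\ge1$ such that
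$$j\,\varepsilon(\lambda_j)\le e^{-2t(M_j+2)},\qquad\tfrac12e^{-\alpha t}\sqrt{m_j}\ge M_j+1+2\lambda_j+1/t.$$
Then choose $x_j\in(0,1]$ decreasing so fast that $u_j=1/(x_j\sqrt{m_j})$ satisfies $u_j\sum_{i>j}m_ix_i\le1$ for all $j$. The measure $\nu$ is infinite and $\int x\,\nu(dx)<\infty$, so it defines an active driftless subordinator.

Splitting the sums into the indices $i<j$, $i=j$ and $i>j$, we find $h(u_j)\le M_j+2$ and, for $s\le t$,
$$\operatorname{Im}\psi(u_je^{-\alpha s})\ge m_j\sin\big(e^{-\alpha s}/\sqrt{m_j}\big)-M_j-1\ge2\lambda_j+1/t.$$
On the other hand, $|\psi_{\lambda_j}|\le2\lambda_j$. Testing on $e^{iu_jx}$ gives $D_t(u_j)\ge1$ when $\lambda=\lambda_j$. The lower bound of Theorem 1 now yields
$$\|P_{\lambda_j,t}-P_t\|\ge\tfrac14e^{-2t(M_j+2)}\ge j\,\varepsilon(\lambda_j)/4.\qquad∎$$

### 6.5 Proof of Theorem 4

The two laws have the same mean and the same variance $v^2=\Sigma_t^2=\int x^2\,\widetilde\Pi_t(dx)$. Hence $H_t(u)=v^2u^2$ and
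$$(\widetilde G_t-G_t)f(0)=\int\big[f(x)-f(0)-xf'(0)-\tfrac12x^2f''(0)\big]\widetilde\Pi_t(dx).$$
Put $\phi(y)=y^2\wedge y^3$ for $y\ge0$, and $\Lambda_t=\int\phi(x/v)\,\widetilde\Pi_t(dx)\le1$. On the unit ball of $B_u$, the integrand above is at most $\phi(ux)$ in modulus. Thus
$$D_t(u)\le\Lambda_t\max\big((uv)^2,(uv)^3\big).$$

Conversely, take $f(x)=e^{ix/v}$ and write $y=x/v\ge0$. The real part of the integrand minus its imaginary part is
$$(\cos y-1+y^2/2)+(y-\sin y)\ge c\,\phi(y).$$
Hence $D_t(1/v)\ge c\Lambda_t$. Theorem 1 with $a=1$ gives $c\Lambda_t\le d(X(t),Y(t))\le C\Lambda_t$.

For $\alpha t\ge1$, the variance $v^2$ is comparable to $\sigma^2/\alpha$ with absolute constants. Also,
$$e^{-3\alpha s}\phi(y)\le\phi(ye^{-\alpha s})\le e^{-2\alpha s}\phi(y).$$
So $\Lambda_t$ is comparable to $(\lambda/\alpha)\,\mathbb E\phi(\sqrt\alpha J/\sigma)=\Lambda$.

Finally, let $\mathbb E^*$ be expectation under the weight $J^2/\mathbb EJ^2$, and put $z=\sigma/(\sqrt\alpha J)$. Then $\mathbb E^*z=\mu/(\sigma\sqrt\alpha)$, and Jensen's inequality gives
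$$\Lambda=\mathbb E^*(1\wedge z^{-1})\ge\mathbb E^*(1+z)^{-1}\ge(1+\mathbb E^*z)^{-1}.\qquad∎$$

## References

1. B. Arras, C. Houdré, *On Stein's Method for Infinitely Divisible Laws with Finite First Moment*, Springer, 2019; arXiv:1712.10051.
2. A. Autran, Second-order Wasserstein response for Lévy laws, arXiv:2610.01411.
3. D. Berger, On the integral modulus of infinitely divisible distributions, arXiv:1805.01641.
4. R. P. Boas, *Entire Functions*, Academic Press, 1954.
5. J.-C. Breton, Regularity of the laws of shot noise series and of related processes, *J. Theoret. Probab.* 23 (2010); arXiv:0910.0156.
6. C. Deng, X. Li, R. L. Schilling, L. Xu, Total variation distance between SDEs with stable noise and Brownian motion, arXiv:2407.21306.
7. V. Féray, P.-L. Méliot, A. Nikeghbali, Mod-φ convergence, II: Estimates on the speed of convergence, arXiv:1705.10485.
8. J. Jacod, A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.
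9. A. M. Kulik, Absolute continuity and convergence in variation for distributions of functionals of Poisson point measure, arXiv:0803.2389.
10. J. A. Lane, The Berry–Esseen bound for the Poisson shot-noise, *Adv. Appl. Probab.* 19 (1987).
11. F. Liese, Estimates of Hellinger integrals of infinitely divisible distributions, *Kybernetika* 23 (1987).
12. L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007).
13. E. Mariucci, M. Reiß, Wasserstein and total variation distance between marginals of Lévy processes, *Electron. J. Stat.* 12 (2018); arXiv:1710.02715.
14. I. Nourdin, T. Simon, On the absolute continuity of Lévy processes with drift, *Ann. Probab.* 34 (2006).
15. K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.
16. M. Tamborrino, P. Lansky, Shot noise, weak convergence and diffusion approximations, arXiv:2005.06067.
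17. M. Tamborrino, L. Sacerdote, M. Jacobsen, Weak convergence of marked point processes generated by crossings of multivariate jump processes. Applications to neural network modeling, arXiv:1310.6933.
18. M. Yamazato, Unimodality of infinitely divisible distribution functions of class L, *Ann. Probab.* 6 (1978).
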